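# A Wait-Free Linear-Probing Hash Table from Reads and Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-blocking hash tables use compare-and-swap or a similar primitive to decide which key occupies a cell. We show that reads and writes suffice, even when cells are deleted and reused. We give a linearizable, wait-free linear-probing hash table built from read/write registers. Its updates return only an acknowledgment, which is unavoidable in this model. Each of its $m$ cells holds a key or an empty symbol, with no tags or tombstones.

The performance bounds assume fully random hash functions, at most $m^{0.01}$ processes, and a workload of at most $2^{m^{0.01}}$ operations that is fixed in advance and has load factor at most $1-1/x$, where $2\le x\le m^{0.01}$. With high probability, under every schedule, the auxiliary memory is a lower-order term and $T$ operations take $O(T(x^2+\log c))+o(m)$ steps, where $c$ is the point contention per key. We also prove that the worst case is different: every deterministic $n$-process dictionary from $S$ registers, over $U$ possible keys, has a lookup that takes $\Omega(\min\{n,\log U/\log S\})$ steps.

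## 1 Introduction

A linear-probing table stores each key in the first free cell at or after its hash location. When several processes share the table, two of them may find the same cell free, and something must decide between them. Non-blocking hash tables leave this decision to CAS or LL/SC [7, 9, 12, 16, 19, 20].

Attiya, Oshman and Schiller [9] recently showed that little else is needed. Their lock-free table reuses deleted cells with two extra bits per cell under LL/SC, and logarithmically many under CAS. It may hold several copies of a key before any of them is known to be the winner. This suggests a more basic question: does a hash table need to choose winners at all?

Nothing in the specification of a set requires it. If updates return no value, an array with one bit per possible key implements a set with one read or write per operation. The need for strong primitives appears only when this array is compressed. Without them, two processes cannot agree on the owner of a cell [13]. Worse, a process may pause just before a write and resume after the cell has been reused many times. A delayed CAS will usually fail, but a delayed write always destroys what it finds.

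We show that compression nevertheless needs no synchronization power. Let $U$ be the size of the key domain, $n$ the number of processes, and $m$ the number of table cells. A *workload* consists of a list of operations for each process and dependencies among them. Its *load* bounds the number of keys that may be present at once (Section 3).

**Theorem 1.** *Let $m$ be sufficiently large and let $n\le m^{0.01}$. There is an $n$-process dictionary from read/write registers, whose updates return only acknowledgments, that consists of $m$ table cells of $\lceil\log(U+1)\rceil$ bits and auxiliary registers, such that:*

*(a) For every choice of the hash functions, it is linearizable and wait-free.*

*(b) Fix $2\le x\le m^{0.01}$ and a workload of $N\le 2^{m^{0.01}}$ operations with load at most $(1-1/x)m$. With probability $1-2^{-\Omega(m^{0.03})}$ over fully random hash functions, every execution of the workload stays within a fixed set of $O(m^{0.91})$ auxiliary registers of $O(\log(UmN))$ bits, and takes*
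$$O\big(T(x^2+\log c)+m^{0.8}\big)$$
*steps. Here $T$ is the number of operations invoked, and $c$ is the largest number of simultaneously pending operations on one key.*

Under the conditions of (b), the total space is $(1+o(1))m\lceil\log(U+1)\rceil$ bits, and $x^2$ is the cost of sequential linear probing [15]. The bound holds for all executions at once, so the scheduler may know the hash functions. If the hash functions are unlucky or the load is too high, the dictionary remains correct, but its auxiliary arrays grow. We have not optimized the exponents.

Amortization cannot be replaced by a constant worst-case bound, even with unbounded registers.

**Theorem 2.** *Consider a deterministic, obstruction-free, linearizable $n$-process dictionary from $S$ read/write registers of any size, which need only work when at most $n$ keys are present. If $t\le n-2$ and $(4S)^t\le U$, then some lookup takes more than $t$ steps while running solo.*

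In contrast, a single unbounded CAS object gives one-step lookups.

**Reusing cells without agreement.** Operations record their effects in a small directory, which is periodically merged into the table. Processes cannot agree on the outcome of a merge, because a pending update may be seen by one of them and missed by another. We let them disagree, but only about keys for which all of them retain an explicit timestamp. Every other key can lose its timestamp, and if absent it leaves no trace in the table. A process that stalls during a merge blocks only a small part of the table, which the others replace by a copy.

## 2 Additional Discussion of Related Work

Table 1 compares our construction with earlier ones. To our knowledge, no previous wait-free dictionary from registers achieves linear space and constant amortized time, even when $n$ is polynomially smaller than $m$.

| | Primitive | Updates | Space in bits | Amortized steps |
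|---|---|---|---|---|
| Bit array | read/write | wait-free | $U$ | $1$ |
| [4] | read/write | wait-free | unbounded | $O(n^2)$ |
| [7] | LL/SC | lock-free | $m(2\log U+O(1))$ | $O(c)$ for constant $x$ |
| [9] | LL/SC | lock-free | $m(\log U+O(1))$ | $O(x^2+c)$ |
| [9] | CAS | lock-free | $m(\log U+\log n+O(1))$ | $O(x^2+c)$ |
| **Theorem 1** | **read/write** | **wait-free** | $(1+o(1))m\lceil\log(U+1)\rceil$ | $O(x^2+\log c)$ |

*Table 1. The hashing bounds are probabilistic, each under its own assumptions. Updates in [7, 9] also return a Boolean.*

The time bound of [9] assumes at most $(1-1/x)m$ insertions in the whole execution, and no overlapping insertions of one key. Theorem 1 needs neither assumption. On the other hand, [9] allows any $n$, uses no counters, and lets the scheduler draw operations from a fixed batch in any order, whereas our processes follow fixed lists. Simulating CAS by randomized consensus would give up deterministic termination, and one $n$-process consensus instance costs $\Omega(n^2)$ total steps against a strong scheduler [8].

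We use several known ideas. Ordering operations by timestamps, with readers writing back, comes from register constructions [6, 22]. Aspnes [3] represents a bit by the parity of a growing number; see also max registers [5]. Our announcements act as hazard pointers [17], the directory resembles a Bloom filter [11], and buffering updates before a merge is the principle of log-structured merge trees [18]. Traversing shared work in dissimilar orders is due to Anderson and Woll [2]. Theorem 2 adapts the covering argument of Jayanti, Tan and Toueg [14].

## 3 Preliminaries

There are $n$ asynchronous processes that communicate through atomic multi-writer registers. A *step* is one read or write. A *word* has $O(\log(UmN))$ bits, where $N$ bounds the number of operations. Hash functions are fixed before the execution, are evaluated locally, and are not counted in the space. Given them, the algorithm is deterministic.

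A *dictionary* is an initially empty set with operations $\mathsf{insert}(v)$, $\mathsf{delete}(v)$ and $\mathsf{lookup}(v)$. The first two are *updates* and return an acknowledgment. An insert that reported whether the key was new would solve two-process consensus, which registers cannot do wait-free [13].

An implementation is *linearizable* if, in every finite execution, the completed operations and some pending ones can be ordered consistently with the specification and with real time. It is *wait-free* if every operation returns within finitely many of its own steps, and *obstruction-free* if this holds when the operation runs solo.

A *workload* assigns a list of operations to each process, and specifies a partial order that extends the list orders. In an execution of the workload, an operation is invoked only after its predecessors have returned. The schedule is otherwise arbitrary, and processes may stop forever.

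A *cut* is a downward-closed set of operations. Key $v$ is *live* in a cut if the cut contains an $\mathsf{insert}(v)$ that does not precede any $\mathsf{delete}(v)$ of the cut. The *load* is the largest number of live keys in a cut. For a totally ordered workload, this is the largest size of the set.

We use three facts about sequential linear probing [15, §6.4]. The set of occupied cells depends only on the set of keys, and grows with it. A key can be found, inserted, or deleted by backward shifting, in time proportional to the distance from its hash location through the first empty cell. At load factor $1-1/y$, the expected distance from a random location is $O(y^2)$.

## 4 The Hash Table Construction

### 4.1 High-Level Overview

**Timestamps.** An update *issues* a timestamp $(g,k)$ for its key, where $g,k\ge1$. Timestamps are ordered lexicographically. The *parity* of a timestamp is that of $k$; it is odd for an insert and even for a delete. Several updates may issue the same timestamp. A lookup finds a sufficiently recent timestamp and returns its parity.

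The table stores no timestamps. Reading it yields a *blank* timestamp: $(0,1)$ for present and $(0,0)$ for absent.

**Epochs.** The execution is divided into epochs $1,2,\dots$. While epoch $g$ is *open*, operations record timestamps $(g,k)$ in single-writer logs and in a shared directory. The directory can be searched quickly, but its entries may overwrite each other. An operation that cannot rule out such a loss *closes* the epoch.

*Transition* $g$ then merges the logs into the table and begins epoch $g+1$. Any process can finish a transition by itself.

**The board.** Information that changes rarely is kept in an atomic snapshot object, the *board*. Updating the board is expensive, but scanning an unchanged board takes one step. A process can therefore check the epoch after every access.

### 4.2 Detailed Description

Choose a prime $a\in[m^{1/3},2m^{1/3}]$, and set
$$K=a^2,\quad s=\lceil m/K\rceil,\quad B=\lceil m^{0.8}\rceil,\quad R=\lceil m^{0.9}\rceil,\quad Z=2nB+2 .$$

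**Data structures.** The table consists of $K$ *shards*, each a cyclic linear-probing table of $s$ cells. The fewer than $K$ cells added by rounding count as auxiliary. A hash function assigns each key a shard and a location in it. The other shared variables are:

- `Ann[p]`, the key and epoch of $p$'s current operation, initially $\bot$.
- `Lock[p]`, the last shard requested by $p$, initially $\bot$, and an array `Undo[p]`.
- `Status[j]`, which is an epoch number, initially 1, or `busy(p)`.
- A single-writer array `Log[p][j]` for each process $p$ and shard $j$. The records that $p$ writes in one epoch form a prefix of this array, with one record per key.
- The directory, which has $2n$ *banks*, each with 11 rows of $R$ registers, initially tagged 0. Epoch $g$ uses bank $g\bmod 2n$. A *label* is a pair $\ell=(v,k)$. It has one register in each row $i$, chosen by a hash of $(g,\ell,i)$. For $k\ge1$ the label $(v,k)$ is a *mark* for timestamp $(g,k)$. The label $(v,0)$ holds a *hint* for where to start searching.

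The board component of a process holds the largest epoch it has closed, its latest *view*, and its two latest *posts*. A post is a key with a timestamp. A view is a triple $(e,X,E)$, where $e$ is its number, $X$ holds *copies* of the key sets of some shards, and $E$ maps some keys to timestamps. Initially every view is $(1,\emptyset,\emptyset)$, there are no posts, and epoch 0 counts as closed.

The *current epoch* is the largest view number. An epoch is *closed* once some process has closed it, and *open* if it is current and not closed. Only views numbered with the current epoch are used.

The *entries* for $v$ in a scan are its timestamps in these views and in all posts. A *base value* for $v$ is its largest entry, if there is one. Otherwise it is a blank timestamp, read from a copy of $v$'s shard if the scan contains one, and from the table if not. A process remembers its table lookups for the rest of the epoch and does not repeat them.

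**Guards.** In a block *guarded by* a condition, the process scans the board at the start and after every shared access. It *abandons* the block as soon as any scan violates the condition. Thus every value used in the block was read while the condition held. One write may still land after the condition has become false.

**Operations.** In Algorithm 1, $b=1$ for an insert and $b=0$ for a delete. The number $g$ computed in line 2 is the *epoch of the operation*. Lines 4–12 are its *attempt*. Each operation makes one attempt, and finishes through the board if the attempt is abandoned.

```
Algorithm 1: an operation on key v by process p
 1  Ann[p] ← (v, ⊥)
 2  g ← the smallest epoch that is not closed in Scan()
 3  Ann[p] ← (v, g);  Advance(g−1);  τ ← ⊥
 4  guarded by "epoch g is open":
 5      if p has completed B attempts in epoch g: close g
 6      k ← Search(v)
 7      if k ≥ 1: Put(v, k)
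 8      if the operation is an update:
 9          k ← the least integer ≥ max(k,1) of parity b
10          τ ← (g, k);  Put(v, k)                       // issues τ
11      else: τ ← (g, k) if k ≥ 1, and a base value for v otherwise
12      Store((v,0), k)
13  if the attempt was abandoned:
14      Advance(g)
15      if the operation is a lookup: τ ← largest entry for v in Scan()
16      else if τ = ⊥: τ ← (g, Z+b)                      // issues τ
17      post (v, τ)
18  Ann[p] ← ⊥;  return (a lookup returns whether τ is odd)
```

```
Algorithm 2: functions called during an attempt in epoch g
Store(ℓ, y):
    write (g, ℓ, y) to each of the 11 registers of ℓ
Load(ℓ):
    read the 11 registers of ℓ
    if one of them holds (g, ℓ, y) for some y: return y
    if one of them has a tag other than g: return ⊥
    close g                                              // a collision
Put(v, k):
    write (g, v, k) as v's record in Log[p][shard of v]
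    Store((v,k), 1)
Search(v):                    // mark i is found if Load((v,i)) ≠ ⊥
    η ← Load((v,0)), with ⊥ read as 0;  k0 ← max(η, 1)
    test marks k0+1, k0+2, k0+4, ... until one is not found
    by binary search, obtain k ≥ k0 such that mark k+1 was not found,
        and either k = k0 or mark k was found
    if k = 1 and mark 1 is not found: return 0
    return k
```

Each attempt raises the largest issued $k$ by at most one, except that the first may issue 2. Hence the numbers issued in line 10 are at most $nB+1<Z$.

**Transitions.** Identify the shards with the points $(y,y')\in\mathbb Z_a^2$, and the processes with distinct elements of $\mathbb Z_a$. Process $p$ visits the shards in lexicographic order of $((y'-py)\bmod a,\ y)$. That is, it traverses the lines of slope $p$ one after another.

The process requests each shard once, and *flushes* it if nobody else is requesting it. It then copies the unfinished shards into its view. To *apply* a map from keys to timestamps to a set is to add the keys with odd timestamps and remove those with even ones.

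```
Algorithm 3: transition g, executed by process p
Advance(g):
 1  guarded by "the current epoch is g":
 2      for each shard j, in p's order:
 3          Lock[p] ← j
 4          if Lock[q] = j for some q ≠ p: continue      // refused
 5          st ← Status[j];  if st = g+1: continue
 6          β ← Batch(j)
 7          compute, without performing them, the cell writes that
                apply β to the shard, if st = g, or
                rebuild it from a copy of j with β applied, if st < g
 8          if the keys fit, then with the guard suspended:
 9              save the addresses and old contents of these cells in Undo[p]
10              Status[j] ← busy(p);  perform the writes;  Status[j] ← g+1
11      X ← ∅;  E ← ∅
12      for each shard j with Status[j] ≠ g+1:
13          I ← Image(j);  if I ≠ done: X[j] ← I with Batch(j) applied
14      read all announcements;  then σ ← Scan()
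15      for each key v that is announced or has a post in σ:
16          j ← shard of v;  β ← Batch(j)
17          E[v] ← β[v] if defined; otherwise the blank timestamp
                   read from X[j], or from the table if there is no X[j]
18      publish the view (g+1, X, E); in the same update, close g+1 if
            some announced epoch g' ≤ g has g' ≡ g+1 (mod 2n)
Batch(j):
    read the prefix tagged g of Log[q][j], for every q;  then σ ← Scan()
    map each key of shard j that has such a record, or an entry in σ,
        to the largest of these timestamps;  return the map
Image(j):
    if Scan() contains a copy of j: return it
    I ← the cells of shard j;  st ← Status[j]
    if st = busy(q): restore in I the cells saved in Undo[q];  st ← Status[j]
    return done if st = g+1, and the set of keys in I otherwise
```

`Advance(g)` is called only after $g$ is closed, and returns only after epoch $g+1$ has begun. In particular, a process publishes at most one view with a given number, and that view remains on the board while its epoch is current. An epoch closed in line 18 is *spoiled*: a delayed write might hit its bank.

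## 5 Correctness Proof

Sections 5.1–5.3 hold for arbitrary hash functions and prove Theorem 1(a). Section 5.4 proves Theorem 1(b).

### 5.1 Basic Properties

We first implement the board, and afterwards treat it as atomic.

**Lemma 3.** *There is a wait-free linearizable single-writer snapshot from word registers with the following property. An execution with $u$ updates and $w$ scans, whose components never exceed $L$ words, takes $O(w+n^6Lu)$ steps and stays within a fixed set of $O(n^4L)$ registers.*

*Proof.* The snapshot of Afek et al. [1] makes $O(n^2)$ accesses per operation to $n$ single-writer registers, each holding $O(n)$ components. Such a register is built from $O(n^2)$ single-reader registers, with $O(n)$ accesses per operation [10, Ch. 10]. Each of these is built from Simpson's four buffers [21]. There the reader and writer never use one buffer at the same time, so records may have variable length. This gives an *underlying* snapshot with $O(n^4L)$ space and steps per operation. Give each component a counter, so that every update creates a distinct *version*.

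Add a flag for each process. An update performs the underlying update and then raises all flags. A scan by $p$ returns $p$'s cached version if its flag is down. Otherwise $p$ lowers its flag, performs an underlying scan, raises all flags if the version is new to it, and caches and returns that version.

Associate each operation with the version it creates or returns. Before an operation with a non-initial version $V$ returns, all flags have been raised at times when $V$ already existed. A later scan by $p$ either finds its flag raised, or uses an underlying scan that $p$ began after the flag was raised. Either way it returns $V$ or a later version. Ordering operations by version, with the update first and the scans in invocation order, is therefore a linearization.

All flags are raised at most $(n+1)u$ times, so there are $O(n^2u)$ underlying operations. ∎

**Lemma 4.** *The following hold among the attempts of epoch $g$.*

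*(a) `Load(ℓ)` returns $\bot$ only if no `Store` to $\ell$ was completed before it began.*

*(b) If `Search(v)` returns $k$, then $k=0$ or $(g,k)$ has been issued for $v$. Moreover, $k\ge k'$ for every `Put(v,k')` completed before the search began.*

*Proof.* Suppose an attempt of an earlier epoch $g'\equiv g\pmod{2n}$ writes to the bank after epoch $g$ begins. It announced $g'$ before a scan that showed $g'$ open, and the announcement stays in place until the write. The process that began epoch $g$ therefore saw it, and $g$ was never open. So while $g$ is open, every write to its bank has tag $g$. This gives (a).

Marks and nonzero hints are stored only for issued numbers, which gives the first claim of (b). A number $i\ge3$ is first issued by an update that has completed `Put(v,i−1)`. So once `Put(v,k')` is complete, the marks $2,\dots,k'$ have been completely stored. The binary search ends with some $k\ge1$ whose successor was not found, and (a) gives $k'\le k$. The result is lowered to 0 only if $k=1$ and mark 1 is not found, which excludes $k'=1$ as well. ∎

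Different processes may compute different contents for one shard. We describe the possibilities inductively. The only *1-image* of shard $j$ is the empty set. A *$(g+1)$-image* is any set obtained from a $g$-image by applying a map returned by `Batch(j)` in transition $g$.

**Lemma 5.** *(a) When `Status[j]` is a number $e$, shard $j$ is a linear-probing table holding an $e$-image.*

*(b) If some view numbered $e$ has no copy of $j$, then `Status[j]` equals $e$ when epoch $e$ begins, and from then on only transitions $e$ and later modify the shard.*

*(c) A set returned by `Image` in transition $g$ is a $g$-image. A copy in a view numbered $e$ is an $e$-image.*

*Proof.* Say that $p$ *holds* $j$ from the time it passes line 4 until it next writes `Lock[p]`. Two processes cannot hold $j$ together, since the later one to write its request would see the other's. Only a holder modifies the shard or its status.

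A flush of transition $g$ reads the status while the epoch is $g$, and proceeds only if the status is at most $g$. It holds $j$ until it writes $g+1$. So the numbers in `Status[j]` increase, and once the status is $e$, no transition before $e$ modifies the shard. A non-initial view numbered $e$ omits $j$ only if its author read status $e$ before epoch $e$ began. This proves (b).

We prove (a) and (c) by induction on time. A flush that reads status $g$ starts from a $g$-image. One that reads a smaller status finds a copy on the board, by (b). Either way it leaves a $(g+1)$-image.

If `Image` finds no copy, then by (b) the status can change during epoch $g$ only from $g$ to `busy(q)` to $g+1$. If it is still $g$ after the cells are read, they were not modified. If it is `busy(q)` both before and after `Undo[q]` is read, then that array was stable, and it restores the $g$-image. Line 13 therefore produces $(g+1)$-images. ∎

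Consequently, a base value read from a copy or from the table in an open epoch $e$ comes from an $e$-image. In the proof we let a *base value from a scan in epoch $e$* use any $e$-image when the scan has no entry for the key. This also covers remembered lookups.

### 5.2 Linearizability

Fix a finite execution $\alpha$. Linearizability is local, so it suffices to treat one key $v$. All operations, entries and timestamps in this subsection concern $v$.

An operation *commits* at the last scan of its attempt if the attempt is completed, and at its post otherwise. An operation with epoch $g$ posts in an epoch later than $g$, so the successive posts of a process are made in increasing epochs. Since two posts are kept, **a post made in epoch $e$ remains on the board until epoch $e+2$ has begun.**

#### 5.2.1 Forgetting timestamps

Transition $g$ *releases* $v$ if some view numbered $g+1$ in $\alpha$ has no entry for $v$. In particular, transition 0 releases $v$.

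**Lemma 6.** *Let $o$ be an operation with epoch $g_0$, and let transition $g\ge g_0$ release $v$. Then $o$ commits before $g$ closes. When epoch $g+1$ begins, $o$ has cleared its announcement, and its post, if any, has been discarded.*

*Proof.* Operation $o$ announces $v$ before $g_0$ closes. The author of the releasing view executes line 14 of `Advance` after $g$ closes and before epoch $g+1$ begins. It does not see the announcement, so $o$ has already committed and cleared it. Its subsequent scan shows no post by $o$. Thus either $o$ committed while $g_0$ was open, or its post was already discarded and was made in an epoch at most $g-2$. ∎

For $e\ge1$, let $r<e$ be the last transition before epoch $e$ that releases $v$. Let $\lambda_e$ be the largest timestamp of epoch at most $r$ issued in $\alpha$, or $(0,0)$ if there is none. This is the timestamp that the algorithm is allowed to forget. By Lemma 6, any update that issues it commits before $r$ closes. The lemma also gives:

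> (†) If the announcement or post of an operation with epoch $g_0$ is in place during an epoch $e>g_0$, then every view numbered $e$ has an entry for $v$, and $\lambda_{g_0}=\dots=\lambda_e$.

In particular, line 15 of Algorithm 1 always finds an entry, and so it obtains a base value.

A timestamp $\tau$ is *$e$-valid* if it is issued and at least $\lambda_e$, or if it is blank and has the parity of $\lambda_e$. Its *meaning* in epoch $e$ is $\max(\tau,\lambda_e)$. A valid timestamp has the same parity as its meaning, and the maximum of valid timestamps is valid.

For an update $o$, let $ts(o)$ be the timestamp it issues. For a committed lookup $o$, let $ts(o)$ be its final $\tau$, except that a base value is replaced by its meaning in the epoch where it was obtained. When $o$ commits, we say that it commits $ts(o)$.

Consider a call to `Batch` on $v$'s shard in transition $g$. The maximum of the log records it reads for $v$ and a base value from its scan is called a *$g$-result*.

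**Lemma 7.** *The membership of $v$ in any $(g+1)$-image is the parity of a $g$-result. The entry for $v$ in any view numbered $g+1$ is a $g$-result.*

*Proof.* If a batch contains $v$, its value is a $g$-result. If it does not, the blank timestamp from any $g$-image is a $g$-result, and applying the batch leaves $v$ unchanged. This proves the first claim.

The set of keys in a batch only grows during transition $g$. Indeed, log records and view entries persist, and by (†) a post implies a view entry. Suppose the batch in line 16 lacks $v$. Then so did the earlier batch that produced the image read in line 17. The blank timestamp therefore agrees with a $g$-image, and is a $g$-result. ∎

**Lemma 8.** *For every $e\ge1$:*

*(a) A base value from a scan $\sigma$ in epoch $e$ is $e$-valid and has epoch less than $e$. Its meaning is at least every timestamp of epoch less than $e$ that is committed before $\sigma$.*

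*(b) An $e$-result is $e$-valid and has epoch at most $e$. Its meaning in epoch $e$ is at least every timestamp committed before $e$ closes.*

*Proof.* First we derive (b) from (a) for the same $e$. Log records of epoch $e$ are issued and exceed $\lambda_e$. A timestamp of epoch $e$ that is committed before $e$ closes is committed by an attempt, which logged it. By Lemma 4(b), that log record does not decrease during the epoch, so every batch sees it or a larger one. Timestamps of earlier epochs are covered by (a).

We prove (a) by induction on $e$, and then on the time of $\sigma$. In epoch 1 every base value is $(0,0)$, and (a) holds. Let $e=g+1$ with $g\ge1$.

*Every $g$-result is $e$-valid and has the same meaning in epochs $g$ and $e$.* If transition $g$ does not release $v$, then $\lambda_e=\lambda_g$. If it does, then by Lemma 6 every issued timestamp of epoch at most $g$ is committed before $g$ closes. By (b), the meaning of every $g$-result in epoch $g$ is then exactly $\lambda_e$. The claim follows in both cases.

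*Every post in $\sigma$ is $e$-valid, has epoch less than $e$, and has meaning $ts(o)$, where $o$ made the post.* Let $g_0<e$ be the epoch of $o$. By (†), $\lambda_{g_0}=\dots=\lambda_e$. If $o$ is an update, its timestamp has epoch $g_0$ and exceeds $\lambda_{g_0}$. If $o$ is a lookup, it posted a base value from an earlier scan in an epoch in $(g_0,e]$, and the induction hypothesis applies.

By Lemma 7 and (†), there are two possibilities for the base value. If $\sigma$ has entries, it is the maximum of at least one $g$-result and possibly some posts. If $\sigma$ has none, transition $g$ releases $v$, and the base value is blank with the parity of a $g$-result, whose meaning is $\lambda_e$. In both cases it is $e$-valid, its epoch is less than $e$, and its meaning is at least that of some $g$-result.

Finally, let $\rho$ have epoch less than $e$ and be committed before $\sigma$. We may assume $\rho>\lambda_e$. Consider the first commit of $\rho$.

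- If it occurs before $g$ closes, apply (b) for $g$.
- If it is a post made after $g$ closes, the post is still present in $\sigma$.
- Otherwise it is made by a lookup whose attempt in epoch $e$ used a base value. Since $\rho>\lambda_e$, that base value was an entry equal to $\rho$. It was not a post, since a post would have committed $\rho$ earlier. So it belongs to a view numbered $e$, and is still present in $\sigma$. ∎

#### 5.2.2 Ordering the operations

**Lemma 9.** *If $o_1$ commits before $o_2$ is invoked, and $ts(o_2)$ is defined, then $ts(o_1)\le ts(o_2)$.*

*Proof.* Let $g$ be the epoch of $o_2$, so $o_1$ commits before $g$ closes. Either $ts(o_1)$ has epoch less than $g$, or it equals $(g,k_1)$ with $k_1<Z$ and $o_1$ completed `Put(v,k₁)`.

If $ts(o_2)=(g,Z+b)$, the claim is immediate. If $ts(o_2)=(g,k)$ was determined by a search, it follows from Lemma 4(b). If $o_2$ uses a base value in its attempt, its search returned 0. Then $ts(o_1)$ has epoch less than $g$, and Lemma 8(a) applies. If $o_2$ uses line 15, its scan is in an epoch later than $g$, and Lemma 8(a) applies again. ∎

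**Lemma 10.** *The dictionary is linearizable.*

*Proof.* Order the completed lookups, and the updates that have issued a timestamp, by $ts$. Among operations with equal timestamps, put first the update that issued the timestamp first, and order the rest by invocation.

Every such timestamp other than $(0,0)$ is issued before any operation carrying it returns. With Lemma 9, this shows that the order respects real time. Lookups with timestamp $(0,0)$ come first and return false. Every other group of equal timestamps starts with an update, all its updates are of the same kind, and its lookups return the matching parity. ∎

### 5.3 Liveness

**Lemma 11.** *All operations are wait-free.*

*Proof.* An operation makes one attempt and at most two calls to `Advance`. A search makes $O(\log Z)$ loads. A call to `Advance` makes two passes over the shards and handles at most $3n$ further keys. Log prefixes have at most $B$ records, and shards and undo lists have at most $s$ cells. Board operations are wait-free by Lemma 3. ∎

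### 5.4 Amortized Step Complexity

We begin with two bounds that do not depend on the hash functions.

**Lemma 12.** *A process is refused on at most $n(2a+1)$ shards in one transition.*

*Proof.* Fix $p\ne q$ and a transition $g$. During epoch $g$, `Lock[q]` first takes at most two values from earlier transitions, and then a prefix of $q$'s order. Apart from those two, the shards on which $q$ causes $p$ to be refused form a common subsequence of the two orders.

Along this subsequence, the indices of the lines of slopes $p$ and $q$ are both nondecreasing. At least one increases at each step, since two lines of different slopes meet in one point. The subsequence thus has length at most $2a-1$. ∎

**Lemma 13.** *The searches of $T$ operations make $O(T\log(2c))$ loads in total.*

*Proof.* Let $ov(o)$ count the other operations on the same key that overlap $o$. Charging each overlap to the later invocation gives $\sum_o ov(o)\le2cT$.

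Suppose $o$ obtains hint $\eta$, and let $\kappa$ be the largest of $\eta$ and the marks it finds. Its search makes $O(\log(2+\kappa-\eta))$ loads. The numbers in $(\eta,\kappa]$ other than 1 have been issued in this epoch, by distinct updates.

Let $u$ be one of these updates that does not overlap $o$. Then $u$ returned before $o$ began, after storing its hint. By Lemma 4(a), $o$ read its hint from a write by some operation $o'$, and $u$ wrote that register before $o'$ did. Operation $o'$ did not begin after $u$ returned, since its hint would then exceed $\eta$ by Lemma 4(b). So $u$ overlaps $o'$. Hence
$$\kappa-\eta\le 1+ov(o)+ov(o'),$$
where the last term is omitted if the load returned $\bot$.

While the epoch is open, an operation that uses a hint overwrites that register before it returns. All users of one write are therefore pending when the last of them reads it. So each $o'$ serves at most $11c$ operations, and $\sum_o(\kappa-\eta)=O(c^2T)$. The lemma follows from the concavity of the logarithm. ∎

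**Hash functions that are good for every schedule.** Fix a workload as in Theorem 1(b). A cut is determined by $n$ prefix lengths, so there are at most $(N+1)^n=2^{O(m^{0.02})}$ cuts.

The *window* of a cut $z$ consists of the next $B+2$ operations of each process, or all its remaining ones if there are fewer. Let $V(z)$ contain the keys that are live in $z$ or occur in its window. For large $m$, $|V(z)|\le(1-1/(2x))m$. For $v\in V(z)$, let $\delta_z(v)$ be the distance from $v$'s hash location through the first empty cell, in a table holding $V(z)$.

Let $Y(z)$ consist of the labels $(v,k)$ where $v$ occurs $u_v\ge1$ times in the window and $0\le k\le2u_v+2$. If all operations of an epoch lie in the window, they use only these labels. Epoch $e$ *collides* for $z$ if some label in $Y(z)$ shares each of its 11 registers for epoch $e$ with another label of $Y(z)$.

Set $J=2n\lceil m^{0.03}\rceil$, and let *group* $i$ consist of the epochs $iJ+1,\dots,(i+1)J$.

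**Lemma 14.** *With probability $1-2^{-\Omega(m^{0.03})}$, every cut $z$ satisfies the following.*

*(G1) Each shard receives at most $(1-1/(4x))s$ keys of $V(z)$, and at most $m^{0.15}$ keys of the window.*

*(G2) For every process and every $i$, the sum of $\delta_z(v)$ over the distinct keys of its first $i$ window operations is $O(x^2i+m^{0.6})$.*

*(G3) In each of the groups $0,\dots,N$, fewer than $J/2$ epochs collide for $z$.*

*Proof.* We bound each failure probability for a fixed cut, and take a union bound over $2^{O(m^{0.02})}$ events.

The two means in (G1) are at most $(1-1/(2x))s$ and $O(m^{0.81-2/3})$. Chernoff bounds give failure probabilities $e^{-\Omega(s/x^2)}=e^{-\Omega(m^{0.31})}$ and $2^{-m^{0.15}}$.

For (G2), condition on an assignment of keys to shards that satisfies (G1) for $z$. Pad a shard with random keys up to $\lfloor(1-1/(4x))s\rfloor$ keys, which can only increase distances. By the sequential bound, the squared lengths of its runs of occupied cells have expected sum $O(x^2s)$. Symmetry among its $\Theta(s)$ keys gives $\mathbb E\,\delta_z(v)=O(x^2)$. Different shards contribute independently to the sum in (G2), each at most $m^{0.15}s\le m^{0.49}$. By a Chernoff bound, the probability that the sum exceeds six times its mean plus $m^{0.6}$ is at most $2^{-m^{0.1}}$.

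For (G3), note that $|Y(z)|\le5n(B+2)\le m^{0.82}$. An epoch collides with probability at most $|Y(z)|\,(|Y(z)|/R)^{11}\le m^{-0.06}\le1/16$, independently of the other epochs. So half of a group collides with probability at most $2^J16^{-J/2}=2^{-J}$. ∎

Assume (G1)–(G3) from now on, and fix any execution of the workload with $T$ invocations. Let $z_g$ be the cut of operations that have returned when epoch $g$ closes, with $z_0$ empty.

A process has at most $B+1$ operations with epoch $g$, and at most one earlier operation outside $z_{g-1}$. So every operation with epoch at most $g$ lies in $z_{g-1}$ or in its window.

**Lemma 15.** *Every $g$-image and every $(g+1)$-image is contained in $V(z_{g-1})$.*

*Proof.* The 1-images are empty. It therefore suffices to show that a key $v$ of a $(g+1)$-image belongs to $V(z)$ for both $z=z_{g-1}$ and $z=z_g$.

By Lemmas 7 and 8(b), some insert $o$ of $v$, with epoch at most $g$, has $ts(o)$ at least every timestamp committed for $v$ before $g$ closes. If $o\notin z$, then $o$ is in the window of $z$. If $o\in z$ and $v$ is not live in $z$, then some delete of $v$ in $z$ follows $o$. That delete commits before $g$ closes, and by Lemma 9 and parity its timestamp exceeds $ts(o)$. This is a contradiction. ∎

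**Lemma 16.** *Fewer than $J(T/B+1)$ epochs are closed.*

*Proof.* We first show that at most $n$ of any $2n$ consecutive epochs $e+1,\dots,e+2n$ are spoiled. An operation that spoils one of them has epoch at most $e$, and its announcement is read after $e$ closes. So it is pending when $e$ closes. There are at most $n$ such operations, and each matches one residue modulo $2n$.

Now suppose that all epochs of a group $i\le N$ close, but fewer than $B$ operations return between the closing of $iJ$ and the closing of $(i+1)J$. Then all operations with these epochs lie in the window of $z_{iJ}$, and none of the epochs is closed by line 5 of Algorithm 1. At most half are spoiled. The others are closed by a `Load`, so they collide for $z_{iJ}$, contradicting (G3).

Each completed group thus accounts for at least $B$ returns, and the lemma follows. ∎

*Proof of Theorem 1(b).* By Lemma 15 and (G1), the keys always fit in line 8 of `Advance`. After a process finishes its first pass, every shard on which it was not refused therefore has status $g+1$. By Lemma 12, a view contains $O(na)$ copies, so board components have $L=O(nas)=O(nm^{2/3})$ words.

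*Space.* The directory has $O(nR)=O(m^{0.91})$ registers. By (G1), the logs use $O(nKm^{0.15})=O(m^{0.83})$ registers. The board uses $O(n^5m^{2/3})$, and the remaining variables use fewer. All counters are polynomial in $m$ and $N$.

*Steps.* Guards add one scan per access. By Lemma 3, we may count one step per scan and $O(n^6L)$ steps per board update. Searches are bounded by Lemma 13, and each operation takes $O(1)$ further steps outside the following three categories. Let $T_g$ be the number of operations with epoch $g$.

1. *Table work for the keys of these operations.* Each process looks up each of its keys in the table at most once in epoch $g$. Each shard is flushed at most once in transition $g$, and the completed flushes read $O(nK+T_g)$ log registers. By Lemma 15, looking up or flushing $v$ costs $O(\delta_{z_{g-1}}(v))$. By (G2), the total is $O(x^2T_g+nm^{0.6}+nK)$.

2. *Other work in transition $g$.* The passes over locks and statuses cost $O(n^2K)$. Each process abandons at most one flush, copies $O(na)$ shards and computes at most $3n$ entries, at $O(ns)$ steps each. At most $O(na)$ shards are rebuilt, by Lemma 5(b), and at most $3n^2$ keys enter batches through entries; each of these costs $O(s)$. The total is $O(n^3m^{2/3})$.

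3. *Board updates.* Each process closes epoch $g$ in an attempt at most once, publishes at most one view numbered $g+1$, and posts for at most one operation with epoch $g$. The total is $O(n^7L)=O(n^8m^{2/3})$.

By Lemma 16, the execution takes
$$O\big(T(x^2+\log c)+(T/B+1)\,J\,n^8m^{2/3}\big)$$
steps. Since $Jn^8m^{2/3}=O(m^{0.04+0.08+2/3})=O(B)$, the theorem follows. ∎

## 6 A Worst-Case Lower Bound

The adversary covers the registers that a lookup reads with delayed writes made on behalf of other keys.

*Proof of Theorem 2.* One process is the *reader* and remains idle. Each other process is a *worker*, which repeatedly inserts and then deletes a key that has not been used before. Thus fewer than $n$ keys are ever present. We will *stop* some workers just before a write. A *$b$-extension* of a configuration is an execution of the unstopped workers that starts operations on at most $b$ new keys.

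We construct configurations $C_0,\dots,C_t$, registers $r_1,\dots,r_t$, and sets of unused keys $V_0\supseteq\dots\supseteq V_t$. Let $C_j^+$ be obtained from $C_j$ by letting each stopped worker perform its write. We maintain three properties.

1. Each $r_i$ with $i\le j$ is either *covered*, meaning that exactly one stopped worker is poised to write it, or *frozen*, meaning that no $2^{t-i}$-extension of $C_i$ writes it. At most $j$ workers are stopped, each on a covered register.
2. For $v\in V_j$ and $i\le j$, step $i$ of the reader's solo $\mathsf{lookup}(v)$ from $C_j^+$ accesses $r_i$, if that step exists.
3. $|V_j|\ge(4S)^{t-j}$.

Start with the initial configuration and all keys. At stage $j$, choose $r_j$ so that, for at least $|V_{j-1}|/S$ keys $v\in V_{j-1}$, step $j$ of the lookup from $C_{j-1}^+$ accesses $r_j$ or does not exist. Keep these keys.

If $r_j$ is already covered, let $C_j=C_{j-1}$. Otherwise, if some $2^{t-j}$-extension writes $r_j$, run it until just before its first such write, stop that worker, and discard the keys used. If there is no such extension, let $C_j=C_{j-1}$, and $r_j$ is frozen.

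The stages after stage $i$ use at most $2^{t-i}-1$ new keys in total, so they do not write a frozen $r_i$. A covered register always receives the same delayed write. The first $j-1$ steps of each remaining lookup are therefore unchanged, and step $j$ accesses the same register. This gives property 2. Property 3 holds because
$$|V_j|\ge4(4S)^{t-j}-2^{t-j}\ge(4S)^{t-j}.$$

Choose $v\in V_t$, and suppose its lookup from $C_t^+$ returns within $t$ steps. It returns false, since $v$ is unused. As $t\le n-2$, some worker is not stopped. From $C_t$, let it run solo, finish with its current key, and complete $\mathsf{insert}(v)$. This uses one more key, so it still writes no frozen register. Now let the stopped workers write. The reader sees the same values as before and returns false, contradicting linearizability. ∎

## 7 Summary and Discussion

A hash table can be wait-free and reuse its cells without any process agreeing with another. For fixed workloads and sufficiently few processes, reads and writes match the space of sequential linear probing up to lower-order terms, and its amortized time up to an additive $O(\log c)$. Theorem 2 identifies a cost that remains: with long keys, lookups cannot be fast in the worst case.

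The construction is not practical as stated, since it needs $m\ge n^{100}$. It would be interesting to determine the true dependence on $n$, to bound the counters, and to decide whether the $\log c$ term is necessary. Another open question is whether primitives of consensus number two suffice for the same bounds when updates return Boolean responses.
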